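# What a Parrot Is Worth: The dense-equivalent size of a mixture of experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mixture-of-Experts (MoE) model has two sizes: its $A$ active parameters and its $P$ total parameters. Experiments indicate that recall follows $P$ while reasoning follows $A$. We prove a law that contains both behaviors. Suppose that a question requires $\Delta$ facts stored in the weights, and that the model makes $t$ expert calls to answer it. Then the MoE is as capable as a dense model of size $A^{1-1/j}P^{1/j}$ with $j=\lceil\Delta/t\rceil$, up to logarithmic factors. A single fact more than there are calls lowers the equivalent size from $P$ to $\sqrt{AP}$. The lower bound holds for arbitrary depth, width, routers and encodings of the facts, and it covers chain-of-thought. It follows from a simulation theorem that turns any MoE into a decision tree, with the optimal number of queries per expert call. Finally, we determine the exact limiting error of the best MoE on a reachability problem in a memorized graph. This error can be arbitrarily close to chance, even though a one-layer dense model with fewer total parameters makes no mistakes.

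## 1 Introduction

An MoE stores many parameters and uses few of them on each token. A basic question about such a model is how large a dense model it can replace. Clark et al. (2022) fit an effective parameter count to training losses, and an informal rule among practitioners is to take the geometric mean of the active and total counts. Jelassi et al. (2024) showed that the answer depends on the task. In their experiments, factual recall is predicted by total parameters, while graph and math problems are better predicted by active parameters.

The theory behind this finding is incomplete. The reasoning lower bound of Jelassi et al. concerns one layer. It also holds for any function applied after attention, so it limits a narrow dense model as much as a narrow MoE. It therefore does not measure the cost of routing itself. The same work leaves open the tasks that combine memorization with reasoning.

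In this work we measure the cost of routing on such tasks. The model memorizes a large knowledge base, and each question asks for a function of $\Delta$ of its entries. Recall is the case $\Delta=1$. For parity, OR, and any other function whose evaluation can require all $\Delta$ entries, we obtain the following sizes for $A\le P\le A^2$ (Corollary 3.4).

| Facts per question, with $t$ expert calls | Dense-equivalent size |
|---|---|
| $\Delta\le t$ | $P$ |
| $t<\Delta\le 2t$ | $\sqrt{AP}$ |
| $(j-1)t<\Delta\le jt$ | $A^{1-1/j}P^{1/j}$, which approaches $A$ as $j$ grows |

These sizes are achieved by replicating facts across experts. The difficulty is to show that nothing does better. Experts could store partial answers or coded mixtures of facts, and several experts could cooperate to recover a fact that none of them holds. We prove that all such strategies obey one rule: an expert call is worth a *whole number* of facts, and that number is determined by $A$, $P$ and the size of the knowledge base (Theorem 3.2).

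We then apply this rule to a graph problem whose prompt consists of two ordinary tokens, and compute the limiting error of the optimal MoE (Theorem 3.7). This separates dense models from MoEs of any constant depth and any width.

## 2 Related work

**Mixture of Experts.** Empirical scaling laws for sparse models appear in Clark et al. (2022) and Abnar et al. (2025). Li (2026) finds that factual recall in deployed MoEs follows total size. On the theoretical side, Boix-Adserà & Rigollet (2025) separate MoE layers of different granularity. Boix-Adserà (2025) shows that a layer with few active neurons cannot approximate the identity on Gaussian inputs. Wong et al. (2026) extend the memorization analysis of Jelassi et al. (2024) to low-rank routers. These theorems concern a single layer and do not give a dense-equivalent size for reasoning.

**Language models, memorization and reasoning.** Nichani et al. (2024) study the storage capacity of transformers, and Ravfogel et al. (2026) trade embedding size against weights for multi-hop recall. Communication lower bounds for in-context reasoning (Sanford et al., 2024; Chen et al., 2024) allow arbitrary feed-forward layers. None of these bounds distinguishes active from total parameters.

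**Data structures and lifting.** We treat an MoE as a cell-probe data structure (Yao, 1981) with very large cells. The closest earlier results go through two-party communication (Miltersen et al., 1998). They include the bound for lopsided set disjointness (Pătrașcu, 2011) and the lifting theorems for the index function (Raz & McKenzie, 1999; Göös et al., 2017), whose form Theorem 3.2 follows. This route can give at best the exponent $\Delta/t$ in place of $\lceil\Delta/t\rceil$, as we explain in Section 3.2. Cell sampling (Siegel, 2004) has recently been strengthened (Golovnev et al., 2021; Korten et al., 2025; Guruswami et al., 2025). Those bounds need answers that are nearly independent across many queries, whereas four of our parity questions can already be dependent.

Our proof borrows three ideas. Revealing sampled cells comes from Pătrașcu & Thorup (2006) and Panigrahy et al. (2010). Planting the true object among decoys appears in Mossel et al. (2022). The minimax step in Lemma B.2 follows the dense model theorem of Reingold et al. (2008). The new ingredient is Lemma B.1, which produces the integer in the exponent.

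## 3 Theory: the value of an expert call

In this section, we first bound how many facts an expert call can supply, and then show that standard MoEs attain the bound. We conclude with the application to graphs.

### 3.1 Setting

We consider transformers with $L$ layers and top-$k$ routing among experts of equal size. Every other parameter, including embeddings, attention, routers and a readout network, is *shared*. The active count is the number of shared parameters plus the size of $Lk$ experts. The total count includes all experts. Parameters and activations have $p$ bits. In asymptotic statements $p=O(\log P)$, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors.

An *expert call* is one evaluation of one expert. A model that processes $T$ positions, including any chain-of-thought, makes $t=LkT$ calls.

**Definition 3.1 (Closed-book task).** A knowledge base $D$ consists of tables $D_1,\dots,D_\Delta:[n]\to\Sigma$ over a finite alphabet. Its entries are independent with a common law $\pi$. A question is a uniformly random $x\in[n]^\Delta$. Its facts are
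$$z=(D_1(x_1),\dots,D_\Delta(x_\Delta)),$$
and its answer is $F(z)$ for a fixed function $F$. The architecture is fixed in advance, the weights may be any function of $D$, and the prompt contains only the question.

The phone-book task of Jelassi et al. (2024) corresponds to $\Delta=1$. We write $\mathrm{depth}(F)$ for the least depth of a decision tree that computes $F$ by querying coordinates of $z$. The function $F$ is *evasive* if $\mathrm{depth}(F)=\Delta$. Parity, OR and counting are evasive.

Our lower bound holds in a more general model. A *$(K,w,t)$-machine* encodes $D$ arbitrarily into one shared block and $K$ further blocks, each of $w$ bits. Given the question and the shared block, it adaptively reads $t$ blocks and then answers. Its computation is unrestricted.

An MoE with at most $A$ active and at most $P\ge A$ total parameters is such a machine, with
$$w=pA,\qquad K\le 3P/A. \tag{1}$$
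Indeed, if experts have $a$ parameters, we pack $\lfloor A/a\rfloor\ge A/2a$ of them into each block. We then run the transformer and read one block per call.

### 3.2 Each expert call is worth a whole number of facts

**Lower bound for arbitrary MoEs.** Our main theorem states that a machine behaves like an algorithm that looks at a limited number of facts and knows nothing about the others.

**Theorem 3.2 (Simulation by decision trees).** *Let $t\ge1$ and $b\ge0$ be integers, let $\varepsilon\in(0,1)$, and put $\lambda=4(t+\Delta)/\varepsilon$. Suppose that*
$$n\ \ge\ \lambda^{20}\,w\,K^{1/(b+1)}. \tag{2}$$
*Then for every $(K,w,t)$-machine there is a randomized decision tree that queries at most $bt$ coordinates of $z\sim\pi^\Delta$, such that the laws of $(z,\text{output})$ for the machine and for the tree are within total variation distance $\varepsilon$.*

By (1), the condition holds for an MoE once $n\ge3\lambda^{20}p\,A^{b/(b+1)}P^{1/(b+1)}$. The case $b=0$ says that a model cannot recall from a knowledge base much larger than its weights. The case $b=1$ says that when $\sqrt{AP}$ is well below $n$, each call supplies at most one fact, however large the experts are. Such a model needs at least $\Delta/(Lk)$ positions to predict the parity of $\Delta$ uniform bits with accuracy above $1/2+\varepsilon$. Since $\lambda$ enters polynomially, $\Delta$ and $t$ may grow as small powers of $n$.

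The proof hides each block that the machine reads in a list of about $K^{1/(b+1)}$ decoys, and reveals the contents of all listed blocks. This is enough to reproduce the answer, but it carries far fewer than $n$ bits about $D$. It can therefore be informative about $z_i$ only if the lists substantially narrow down $x_i$. We show that this happens for at most $bt$ coordinates. The proof is in Appendices B.1 and B.2.

For fixed $t$ and $\Delta$, the theorem shows that parity requires $K=\Omega((n/w)^{\lceil\Delta/t\rceil})$ blocks. An argument that only counts communication cannot prove this. Once $K^t\ge(\Delta n/w)^{\Delta}$, the $t$ addresses together can name a segment of length $w/\Delta$ in every table, and a party holding $D$ could return all these segments. Our bound uses the fact that each block is selected by its own address alone.

**Upper bound for standard MoEs.** Conversely, ordinary experts can supply $b$ facts per call. Here the question is given as one vector token, which holds the $\pm1$ binary codes of $x_1,\dots,x_\Delta$.

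**Theorem 3.3 (Construction).** *Fix $\Delta,\Sigma,L,k$ and $b\ge1$, and let $g\le n$ be powers of two. Suppose that $F$ is computed by a decision tree with $L$ rounds and at most $kb$ simultaneous queries per round. Then an $L$-layer top-$k$ MoE with linear routers, one-hidden-layer ReLU experts and width $O(\log n)$ answers all questions correctly on every knowledge base. It has $\tilde O(n/g+g^b)$ active and $\tilde O(ng^{b-1})$ total parameters.*

The construction cuts each table into $g$ segments and creates one expert for each needed combination of $b$ segments. We give the details in Appendix B.3.

### 3.3 The dense-equivalent size is a weighted geometric mean

Fix $F$, $L$ and $k$. Let $n^*(A,P)$ be the largest $n$ for which some MoE within the budgets $A$ and $P$ answers all single-token questions correctly, on every knowledge base, in one forward pass. Here $t=Lk$.

For nonconstant $F$, a dense model with $P$ parameters handles $n=\tilde\Theta(P)$. This follows from Theorem 3.2 with $b=0$ and from Theorem 3.3 with a single expert ($L=k=g=1$, $b=\Delta$). So, up to logarithmic factors, $n^*$ is the size of the dense model that the MoE can replace. We consider $A\le P\le A^2$. This covers all models with linear routers, since such a router has at least one active parameter per expert.

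**Corollary 3.4 (Dense-equivalent size).** *If $F$ is evasive and $A\le P\le A^2$, then*
$$n^*(A,P)=\tilde\Theta\big(A^{1-1/j}P^{1/j}\big),\qquad j=\Big\lceil\frac{\Delta}{Lk}\Big\rceil .$$

*Proof.* Take $\pi$ uniform, $b=j-1$ and $\varepsilon=|\Sigma|^{-\Delta}/2$. Since $bt<\Delta$, every tree with $bt$ queries errs with probability at least $|\Sigma|^{-\Delta}$. Hence (2) fails for a model that is always correct, and $n^*=O(pA^{1-1/j}P^{1/j})$.

For the other direction, apply Theorem 3.3 with $b=j$. Let $C$ be a sufficiently large polylogarithmic factor. Take $g$ to be the largest power of two with $g^j\le\max\{1,P/(CA)\}$, and $n$ the largest power of two with $n\le Ag/C$. For large $A$ we have $g\le n$, $n/g+g^j\le 2A/C$ and $ng^{j-1}\le P/C$. Both budgets are met, and $n=\tilde\Omega(A^{1-1/j}P^{1/j})$. ∎

The first step of this staircase occurs for every task, evasive or not.

**Corollary 3.5 (Dichotomy).** *Consider top-1 routing, any nonconstant $F$, and $A\le P\le A^2$. If $\mathrm{depth}(F)\le L$, then $n^*=\tilde\Theta(P)$. Otherwise $n^*=\tilde O(\sqrt{AP})$.*

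*Proof.* In the first case, repeat both parts of the previous proof with $j=1$. In the second, repeat its first part with $b=1$. ∎

### 3.4 MoEs can store a graph and still fail to find its paths

If a prompt names each fact in a separate token, the model receives expert calls for each of them. The limitation appears when a short question depends on many facts that it does not name. Path problems have this form.

**Definition 3.6 (Closed-book reachability).** Let $n$ be a power of $16$, and put $h=n^{1/2}$ and $N=n^{3/4}$. The directed graph has $N$ sources, $N$ destinations, and vertex sets $U_1,V_1,\dots,U_\Delta,V_\Delta$ of size $h$. Its edges are chosen independently, as follows.

- Each source $s$ has an edge to one uniform vertex $u_i(s)$ of each $U_i$.
- Each destination $d$ has an edge from one uniform vertex $v_i(d)$ of each $V_i$.
- Each edge from $U_i$ to $V_i$ is present with probability $1-2^{-1/\Delta}$.

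The weights may depend on the whole graph. The model receives a uniform pair $(s,d)$ as two vocabulary tokens, and must say in one forward pass whether $s$ reaches $d$.

For example, $s$ and $d$ may be two products, and the question is whether an ingredient of one reacts with an ingredient of the other. Each answer has probability $1/2$.

**Theorem 3.7 (Optimal error on reachability).** *Fix $\Delta,L,k$ and exponents $\alpha<1<\beta$ with $\beta-\alpha<1/(8Lk)$. Assume that $(\beta-\alpha)/(1-\alpha)$ is not an integer, and let $b$ be its integer part. Among causal $L$-layer top-$k$ MoEs with at most $n^\alpha$ active and $n^\beta$ total parameters, the least expected error tends to*
$$2^{-\min\{1,\ bLk/\Delta\}}-\tfrac12$$
*as $n\to\infty$. A one-layer dense transformer with $\tilde O(n)$ parameters has error zero.*

The addresses $(u_i(s),v_i(d))$ are now far from independent, because two tokens determine all of them. We show that they pass the tests that our proof needs. The argument is in Appendix B.4.

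**Comparison of dense and sparse transformers at any constant depth.** Take $\alpha+\beta<2$, so that $b=1$, and take $\Delta=10Lk$. The MoE may have polynomially more parameters than the dense model, a larger width and more layers. By Theorem 3.3, its budget suffices to recall any single edge. Nevertheless its limiting error exceeds $43\%$, and this rises to $50\%$ as $\Delta/(Lk)$ grows.

## 4 Discussion

For closed-book tasks, the boundary between memorization and reasoning is set by the number of facts per expert call. Routing can locate one fact almost for free. To deliver $b$ unrelated facts in one call, the model must pay for the combinations in which they might be requested, and Theorem 3.2 shows that no encoding avoids this cost.

The law also identifies which resource to increase. When $j$ is large, doubling the equivalent size at fixed $A$ takes about $2^j$ times as many total parameters. Additional calls, obtained from depth or from finer experts, instead lower $j$ itself.

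## References

- S. Abnar et al. Parameters vs FLOPs: Scaling laws for optimal sparsity for mixture-of-experts language models. arXiv:2501.12370, 2025.
- E. Boix-Adserà. Secret mixtures of experts inside your LLM. arXiv:2512.18452, 2025.
- E. Boix-Adserà and P. Rigollet. The power of fine-grained experts. arXiv:2505.06839, 2025.
- L. Chen, B. Peng, and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
- A. Clark et al. Unified scaling laws for routed language models. ICML, 2022.
- A. Golovnev, T. Gur, and I. Shinkar. Derandomization of cell sampling. arXiv:2108.05970, 2021.
- M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.
- V. Guruswami, X. Lyu, and W. Yuan. Cell-probe lower bounds via semi-random CSP refutation. arXiv:2507.22265, 2025.
- S. Jelassi et al. Mixture of Parrots: Experts improve memorization more than reasoning. arXiv:2410.19034, 2024.
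- O. Korten, T. Pitassi, and R. Impagliazzo. Stronger cell probe lower bounds via local PRGs. 2025.
- B. Li. Incompressible knowledge probes. arXiv:2604.24827, 2026.
- P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. JCSS, 1998.
- M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.
- E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. A second moment proof of the spread lemma. 2022.
- E. Nichani, J. D. Lee, and A. Bietti. Understanding factual recall in transformers via associative memories. arXiv:2412.06538, 2024.
- R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. FOCS, 2010.
- M. Pătrașcu. Unifying the landscape of cell-probe lower bounds. SIAM J. Comput., 2011.
- M. Pătrașcu and M. Thorup. Time-space trade-offs for predecessor search. STOC, 2006.
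- S. Ravfogel, G. Yehudai, J. Bruna, and A. Bietti. Geometric factual recall in transformers. arXiv:2605.12426, 2026.
- R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. Combinatorica, 1999.
- O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan. Dense subsets of pseudorandom sets. FOCS, 2008.
- C. Sanford et al. Understanding transformer reasoning capabilities via graph algorithms. arXiv:2405.18512, 2024.
- A. Siegel. On universal classes of extremely random constant-time hash functions. SIAM J. Comput., 2004.
- H. Wong, S. Goel, and E. Boix-Adserà. MoRE: Scaling mixture of experts with hardware-aware low-rank routing. arXiv:2609.36301, 2026.
- A. C. Yao. Should tables be sorted? JACM, 1981.

## A Limitations and future work

Our results concern what finite-precision models can represent, and not what training finds. They treat independent facts stored in the weights, so they do not explain the experiments in which the whole graph is in the prompt. The factor $\lambda^{20}$ is far too large for numerical predictions at current scales.

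The matching construction is for fixed $\Delta,L,k$ and one forward pass. For a function that is not evasive, our bounds can differ outside the first case of Corollary 3.5. This is because Theorem 3.2 limits the total number of queries, while Theorem 3.3 needs a limit per round. Finally, Theorem 3.7 requires $P/A$ to be a small power of $n$. Theorem 3.2 has no such restriction.

## B Proofs

Throughout, $\lambda=4(t+\Delta)/\varepsilon$, so $\lambda\ge8$ and $t,\Delta\le\lambda/4$. We set
$$M=\lfloor\lambda^{15}K^{1/(b+1)}\rfloor+1 .$$

### B.1 Hiding proofs

Let $X\in[n]^\Delta$ and $Y=(Y_1,\dots,Y_t)\in[K]^t$ be jointly distributed. In our application, $X$ is the question and $Y$ lists the blocks that are read.

**The list process.** For $r=1,\dots,t$, draw a uniform *slot* $I_r\in[M]$ and form a list $W_r\in[K]^M$ with $W_r(I_r)=Y_r$. The other entries, called *decoys*, are independent draws from the conditional law $\gamma_r$ of $Y_r$ given $W_1,\dots,W_{r-1}$. Thus $W=(W_1,\dots,W_t)$ is generated from $Y$ by a channel that depends only on the law of $Y$.

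Write $\mu_r$ for probability conditioned on $W_1,\dots,W_r$. For a random variable $V$, write $\mu_r(V)$ for $\mu_r(V=v)$ evaluated at the realized value of $V$.

Given everything generated before step $r$, the list $(y_1,\dots,y_M)$ has probability
$$\frac1M\sum_{c=1}^M\mathbf 1[y_c=Y_r]\prod_{c'\ne c}\gamma_r(y_{c'}).$$
This yields three facts.

- **(F1)** Given the earlier lists, the entries of $W_r$ are i.i.d. with law $\gamma_r$, and $I_r$ is independent of $W_r$.
- **(F2)** By Bayes' rule, every $V$ generated before step $r$ satisfies
$$\mu_r(V=v)=\sum_{c=1}^M\frac1M\,\mu_{r-1}\big(V=v\mid Y_r=W_r(c)\big). \tag{3}$$
- **(F3)** Given everything generated before step $r$, the terms of (3) with $c\ne I_r$ have expected sum at most $\mu_{r-1}(V=v)$.

Call coordinate $i$ *exposed at level $\Lambda$* if $\mu_r(X_i)>\Lambda/n$ for some $r\in\{0,\dots,t\}$.

**Lemma B.1 (Few coordinates are exposed).** *If $X$ is uniform, then with probability at least $1-3\varepsilon/4$, at most $bt$ coordinates are exposed at level $\lambda^2$.*

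*Proof.* We will merge the exposed coordinates into groups that use disjoint sets of steps. We then show that a group using $q$ steps has at most $bq$ members.

An *assignment* is a map $\phi:B\to[n]$ with $\emptyset\ne B\subseteq[\Delta]$. Say that $\phi$ *points to* slot $c$ at step $r$ if, in the expansion (3) of $\mu_r(X_B=\phi)$, term $c$ is more than a $1/(t+1)$ fraction of the sum. An assignment points to at most $t$ slots at each step, and these are determined by $W$. Define
$$R(B)=\{r:\ X_B\text{ points to }I_r\text{ at step }r\}.$$

*Step 1: only the steps in $R(B)$ reveal much about $X_B$.* Let $\mathcal E_1$ be the event that $\mu_{r-1}(Y_r)\ge1/(\lambda K)$ for all $r$. It fails with probability at most $t/\lambda$.

Fix $B$. Write the sum of the decoy terms in $\mu_r(X_B)$ as $\xi_r\,\mu_{r-1}(X_B)$. If $r\notin R(B)$, then
$$\mu_r(X_B)\le(1+1/t)\,\xi_r\,\mu_{r-1}(X_B).$$
If $r\in R(B)$ and $\mathcal E_1$ holds, then
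$$\mu_r(X_B)\le(t+1)\frac{\mu_{r-1}(X_B)}{M\mu_{r-1}(Y_r)}\le(t+1)\frac{\lambda K}{M}\,\mu_{r-1}(X_B).$$
Put $\rho=\lambda^3K/M\ge t^2\lambda K/M$. In both cases,
$$\frac{\mu_r(X_B)}{\mu_{r-1}(X_B)}\le\Big(1+\frac1t\Big)\Big(\xi_r+\frac1t\Big)\rho^{\mathbf 1[r\in R(B)]}.$$

By (F3), $G_r(B)=\prod_{r'\le r}\frac{\xi_{r'}+1/t}{1+1/t}$ is a nonnegative supermartingale that starts at $1$. Let $\mathcal E_2$ be the event that $G_r(B)\le\lambda^{|B|}$ for all $r$ and all nonempty $B$. By the maximal inequality and a union bound, it fails with probability at most $(1+1/\lambda)^\Delta-1\le2\Delta/\lambda$.

We have $\mu_0(X_B)=n^{-|B|}$ and $(1+1/t)^{2t}\le e^2\le\lambda$. So on $\mathcal E_1\cap\mathcal E_2$, for all $r$ and nonempty $B$,
$$\mu_r(X_B)\le(\lambda^2/n)^{|B|}\,\rho^{|R(B)\cap[r]|}. \tag{4}$$
In particular, every exposed coordinate $i$ has $R(\{i\})\ne\emptyset$.

*Step 2: few assignments can be built by merging.* We recursively define families $\mathcal F_m$ of assignments on $m$ coordinates, for $m\le\Delta$. They depend only on $W$. Let $\mathcal F_1$ contain all $\Delta n$ assignments on one coordinate. Call a slot *$(m,r)$-popular* if more than $\lambda^5|\mathcal F_m|/M$ members of $\mathcal F_m$ point to it at step $r$.

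For $m\ge2$, let $\mathcal F_m$ contain every union $\phi\cup\psi$ with the following properties:

- $\phi\in\mathcal F_{m_1}$ and $\psi\in\mathcal F_{m_2}$ have disjoint domains, and $m_1+m_2=m$;
- at some step $r$, both point to a common slot that is not $(m_2,r)$-popular.

Given $\phi$, there are at most $t^2$ choices of the step and slot, and then at most $\lambda^5|\mathcal F_{m_2}|/M$ choices of $\psi$. There are fewer than $\lambda$ choices of $m_1$. Induction on $m$ gives
$$|\mathcal F_m|\le(\lambda n)^m(\lambda^8/M)^{m-1}. \tag{5}$$

Let $\mathcal E_3$ be the event that
$$\mu_t(X_B)\ge\frac1{\lambda|\mathcal F_{|B|}|}\quad\text{whenever }X_B\in\mathcal F_{|B|}. \tag{6}$$
Condition on $W$. For each $m$, the members of $\mathcal F_m$ with posterior probability below $1/(\lambda|\mathcal F_m|)$ have total posterior probability at most $1/\lambda$. Hence $\mathcal E_3$ fails with probability at most $\Delta/\lambda$.

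*Step 3: the true slots are not popular.* By (F1), $\mu_r(I_r)=1/M$. At each later step, apply (3) with $V=I_r$. The term of the true slot is at most $1/M$, and (F3) bounds the other terms. Therefore
$$\mathbb E\sum_c\mu_t(I_r=c)^2=\mathbb E\,\mu_t(I_r)\le t/M .$$
For a given $r$, at most $\Delta tM/\lambda^5$ slots are $(m,r)$-popular for some $m$, and this set is determined by $W$. By Cauchy–Schwarz, it contains $I_r$ with probability at most
$$\sqrt{(\Delta tM/\lambda^5)(t/M)}\le1/\lambda.$$
Let $\mathcal E_4$ be the event that no $I_r$ is $(m,r)$-popular for any $m$. It fails with probability at most $t/\lambda$.

*Step 4: merging.* Assume that $\mathcal E_1,\dots,\mathcal E_4$ all hold. The total failure probability is at most $(2t+3\Delta)/\lambda\le3\varepsilon/4$.

Start with one group $\{i\}$ for each exposed coordinate. As long as two groups $B,B'$ have $R(B)\cap R(B')\ne\emptyset$, replace them by their union. Every group satisfies $X_B\in\mathcal F_{|B|}$. Indeed, at a merge both assignments point to some $I_r$ at step $r$, and this slot is not popular. When the process stops, the sets $R(B)$ of the groups are disjoint subsets of $[t]$.

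Consider a final group, and put $m=|B|$, $q=|R(B)|$ and $\kappa=m-1+q$. We have $\kappa\ge1$, since a singleton group has $q\ge1$. Combining (4), (5) and (6) gives
$$M^{\kappa}\le\lambda^{11(m-1)+3q+4}K^q\le\lambda^{15\kappa}K^q .$$
If $m\ge bq+1$, then $\kappa\ge(b+1)q$. This gives $M\le\lambda^{15}K^{1/(b+1)}$, contrary to the choice of $M$. Hence $m\le bq$. Summing over the groups proves the lemma. ∎

For the graph problem we need a version for non-uniform $X$. A *counting test* is a function
$$x\mapsto\mathbf 1\big[\,|\{i:x_i\in E_i\}|\ge\theta\,\big],$$
where $E_i\subseteq[n]$ and $\theta\in\{0,\dots,\Delta+1\}$. Let $\mathcal C$ be the convex hull of these tests. With $X'$ uniform on $[n]^\Delta$, define
$$\eta=\max_{(T_y)}\Big(\mathbb E\max_yT_y(X)-\mathbb E\max_yT_y(X')\Big), \tag{7}$$
where the outer maximum is over families of $K^t$ functions $T_y\in\mathcal C$, indexed by $y\in[K]^t$. Note that $\eta\ge0$, with equality for uniform $X$.

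**Lemma B.2 (Non-uniform questions).** *For any law of $X$, with probability at least $1-3\varepsilon/4-10\Delta t\eta$, at most $bt$ coordinates are exposed at level $2\lambda^2$.*

*Proof.* Let $\nu$ be the law of $(X,Y)$. Consider the laws $\nu'$ of $(X,Y)$ under which $X$ is uniform. For each family $(T_y)$, choosing $Y$ to maximize $T_Y(X)$ gives such a law with
$$\mathbb E_{\nu'}T_Y(X)\ge\mathbb E_\nu T_Y(X)-\eta.$$
The laws $\nu'$ and the families $(T_y)$ both form polytopes, and the difference of the two expectations is affine in each. By the minimax theorem, a single $\nu'$ satisfies the inequality for all families.

The constants $0$ and $1$ are counting tests, so the laws of $Y$ under $\nu$ and $\nu'$ are within distance $\eta$. Modify $Y$ under $\nu'$, with probability at most $\eta$, to make these laws equal. Then $X$ is still uniform under $\nu'$, and
$$\mathbb E_\nu T_Y(X)\le\mathbb E_{\nu'}T_Y(X)+2\eta\quad\text{for all families }(T_y). \tag{8}$$
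The list process now uses the same channel under both laws, and $W$ has the same distribution. Let $\mu'_r$ denote the posteriors under $\nu'$.

The indicators of $x_i\in E$ are counting tests. So by (8), the two laws of $(X_i,Y)$ are within $2\eta$, and hence so are the two laws of $(X_i,W)$. The event $\mu_r(X_i)>2\mu'_r(X_i)$ is at least twice as likely under $\nu$ as under $\nu'$. Its $\nu$-probability is therefore at most $4\eta$. Outside these $\Delta(t+1)$ events, every coordinate exposed at level $2\lambda^2$ for $\mu$ is exposed at level $\lambda^2$ for $\mu'$.

For fixed $W$, the event that more than $bt$ coordinates are exposed at level $\lambda^2$ for $\mu'$ is a counting test in $X$. Averaging over $W$ given $Y=y$ produces a function $T_y\in\mathcal C$. By (8) and Lemma B.1, this event has $\nu$-probability at most $3\varepsilon/4+2\eta$. Finally, $4\Delta(t+1)+2\le10\Delta t$. ∎

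### B.2 Proof of Theorem 3.2

We use Shearer's inequality in the following form. Let $\Pi$ be a product law and $Q$ any law on the same finite product space. If a random set $S$ of coordinates contains each coordinate with probability at most $\delta$, then
$$\mathbb E_S\,\mathrm{KL}(Q_S\|\Pi_S)\le\delta\,\mathrm{KL}(Q\|\Pi). \tag{9}$$
To verify it, expand both divergences by the chain rule in a fixed order. By convexity, conditioning on fewer earlier coordinates can only decrease each term.

We prove a slightly more general statement. Theorem 3.2 is the case $\eta=0$.

**Theorem B.3.** *Let the question $\omega$ have any finite distribution independent of $D$, and let it determine addresses $X\in[n]^\Delta$. Define $\eta$ by (7). Under condition (2), the conclusion of Theorem 3.2 holds with distance $\varepsilon+10\Delta t\eta$.*

*Proof.* We may assume that the machine is deterministic, since we can fix its coins and mix the resulting trees. For each fixed $D$, let $Y_1,\dots,Y_t$ be the blocks read on $\omega$, and run the list process conditionally on $D$. Let $\sigma_0$ be the shared block. Let $\sigma_r$ consist of $\sigma_{r-1}$, the list $W_r$, and the contents of the blocks in that list.

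*Step 1: the revealed blocks determine the posterior.* The law $\mu_0$ of $\omega$ is fixed. We claim that for $r\ge1$, the law of $\omega$ under $\mu_r$ is a function of $(\sigma_{r-1},W_r)$.

Every question in the support of $\mu_{r-1}$ makes its first $r-1$ reads inside the earlier lists. Its next address $Y_r$ can therefore be computed from $\sigma_{r-1}$. By induction, $\gamma_r$ is a function of $\sigma_{r-1}$, and the claim follows from (3).

This has three consequences:

- $\omega$ is independent of $D$ given $\sigma_r$;
- $W_r$ is independent of $D$ given $(\omega,\sigma_{r-1})$;
- by (F1), $W_r$ is also independent of $D$ given $\sigma_{r-1}$ alone.

By the last of these, only the block contents add information about $D$. Using $M\le2\lambda^{15}K^{1/(b+1)}$ and (2), the mutual information in nats satisfies
$$\mathrm I(D;\sigma_r)\le(tM+1)w\le4t\lambda^{15}K^{1/(b+1)}w\le n/\lambda^4. \tag{10}$$

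*Step 2: unexposed facts look like fresh samples.* Let $H_r$ be the set of table positions $(i,a)$ such that $\mu_{r'}(X_i=a)>2\lambda^2/n$ for some $r'\le r$. Put
$$B_r=\{i:(i,X_i)\in H_r\},\qquad \tau_r=(\omega,\sigma_r,z_{B_r}).$$
The sets $B_r$ increase with $r$. The set $B_0$ is determined by $\omega$, and $B_r$ is determined by $(\omega,\sigma_{r-1},W_r)$.

Condition on $\sigma_r$ and on the entries of $D$ in $H_r$. By the chain rule and (10), the remaining entries have expected divergence at most $n/\lambda^4$ from their product prior. The question is conditionally independent of these entries, and it selects each of them with probability at most $2\lambda^2/n$.

Now condition on $\omega$ as well. By (9), the facts $(z_i)_{i\notin B_r}$ have expected divergence at most $2/\lambda^2$ from independent samples of $\pi$. The variables we have conditioned on determine $\tau_r$, so by convexity the same bound holds given $\tau_r$ alone. Pinsker's inequality gives the following statement.

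> $(\ast)$ Replacing $(z_i)_{i\notin B_r}$ by fresh samples from $\pi$ changes the law of $(\tau_r,z)$ by at most $1/\lambda$ in total variation.

*Step 3: the decision tree.* The tree first samples $\tau_{-1}=\omega$. In each round $r=0,\dots,t$, it does the following.

1. If $r\ge1$, it samples $W_r$ from its true conditional law given $(\omega,\sigma_{r-1})$.
2. It computes $B_r$ and queries the coordinates of $z$ in $B_r$ that it has not yet seen.
3. It samples the new block contents from their true conditional law given everything it has sampled or queried so far.

If a conditioning event has probability zero, the tree halts with a failure symbol. Otherwise, it ends by outputting the machine's answer, which is determined by $(\omega,\sigma_t)$.

Let $\delta_r$ be the distance between the true and simulated laws of $(\tau_r,z)$. We have $\delta_{-1}=0$, since $z\sim\pi^\Delta$ is independent of $\omega$. By Step 1, applying round $r$ to the true law of $(\tau_{r-1},z)$ produces the true law of $\tau_r$. So the true and simulated laws of $\tau_r$ are within $\delta_{r-1}$.

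In the simulation, given $\tau_r$, the unqueried coordinates are exactly independent samples from $\pi$. Together with $(\ast)$, this gives $\delta_r\le\delta_{r-1}+1/\lambda$. Hence $\delta_t\le(t+1)/\lambda\le\varepsilon/4$.

Finally, stop the tree whenever it is about to exceed $bt$ queries. Under an optimal coupling of the two laws of $(\tau_t,z)$, the stopped tree agrees with the machine unless the coupling fails or the true $B_t$ has more than $bt$ elements. Lemma B.2, applied for each $D$, bounds the probability of the second event by $3\varepsilon/4+10\Delta t\eta$. ∎

### B.3 Proof of Theorem 3.3

The router extends the sign-pattern router of Jelassi et al. (2024). The residual stream holds the codes of $x_1,\dots,x_\Delta$, a constant $1$, and a register for each $(i,c)\in[\Delta]\times\Sigma$. The registers start at $0$. Once coordinate $i$ has been queried, register $(i,c)$ holds $\mathbf 1[z_i=c]$. We may assume that the tree never repeats a query. All attention outputs are zero, and layer $r$ performs round $r$.

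**Routing.** For each node of the tree at round $r$, split its queries into $k$ bundles of at most $b$ coordinates, allowing empty bundles. Create an expert for every choice of a node, one of its bundles, and a prefix of $\log_2g$ bits for each coordinate in the bundle. This gives $O(g^b)$ experts.

The score of an expert is minus the sum of two counts. The first counts the answers on the path to its node whose registers are $0$. The second counts its prefix bits that disagree with the question. Both are linear functions of the stream.

A node other than the current one disagrees with some answer already obtained. Hence exactly $k$ experts have score $0$, namely the matching expert of each bundle at the current node. All others have score at most $-1$. Each selected expert receives gate weight $1/k$.

**Experts.** For each coordinate $i$ of its bundle and each address $a$ with the prescribed prefix, the expert has the neuron
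$$\mathrm{ReLU}\big(\langle\mathrm{code}(a),\mathrm{code}(x_i)\rangle-\log_2n+1\big)=\mathbf 1[x_i=a].$$
This neuron writes to register $(i,D_i(a))$ with weight $k$. Each expert has at most $bn/g$ neurons, and we pad with zero neurons to equalize the sizes.

After layer $L$, the registers identify the leaf that was reached. A readout with one neuron per leaf outputs $F(z)$. Each expert has $\tilde O(n/g)$ parameters, and the shared part has $\tilde O(g^b)$. Since $g\le n$, this gives both counts. ∎

### B.4 Graph proofs

Let $D_i$ be the adjacency table of $U_i\times V_i$, which has $h^2=n$ entries. The question $\omega=(s,d)$ has addresses $X_i=(u_i(s),v_i(d))$, and its answer is the OR of $z$. We call the edges at the sources and destinations *outer edges*. They are independent of $D$, and they determine the law of $X$.

**Lemma B.4.** *Over the choice of the outer edges, $\mathbb E\,\eta=O\big(K^t\sqrt{\Delta h/N}\big)$.*

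*Proof.* Let $\mathcal G$ be the class of maxima of $K^t$ convex combinations of counting tests on $[h]^\Delta$. Consider a function $\max_yT_y$ from (7). Fixing $v=(v_i)_i$ turns it into a member of $\mathcal G$ in the variable $u=(u_i)_i$, and likewise with the roles exchanged.

Replace first $u$ and then $v$ by a uniform vector. This bounds $\eta$ by the sum of two terms. Each is the largest amount by which the average of a function in $\mathcal G$, over $N$ independent uniform points, exceeds its mean.

We use four standard facts on the Rademacher complexity of $[0,1]$-valued classes (Mohri et al., 2018):

- the expected largest excess is at most twice the complexity;
- a finite class $\mathcal H$ has complexity at most $\sqrt{2\ln|\mathcal H|/N}$;
- taking the convex hull preserves the complexity;
- the class of pointwise maxima from several classes has complexity at most the sum of their complexities.

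There are at most $(\Delta+2)2^{\Delta h}$ counting tests on $[h]^\Delta$, and the lemma follows. ∎

**Proof of Theorem 3.7.** Put $q=\min\{\Delta,bLk\}$.

*The best tree.* Consider a deterministic tree with at most $q$ queries, and the leaf it reaches when every answer is $0$. This leaf has probability at least $2^{-q/\Delta}$. The input $z=0$ contributes exactly $1/2$ of this probability, and all other inputs have OR equal to $1$. Either label therefore causes error at least $2^{-q/\Delta}-1/2$. The same bound holds for randomized trees, and the OR of the first $q$ coordinates attains it.

*Lower bound.* Fix the outer edges. By causality, the activations at the first position depend only on $s$ and the weights. At each layer, the residual streams of all $N$ sources together have no more entries than the embedding table, which has at most $n^\alpha$. We add all of them to the shared block, so that only the second position needs to read experts.

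The MoE is then a machine with
$$t=Lk,\qquad w\le(L+1)pn^\alpha,\qquad K\le3n^{\beta-\alpha}.$$
By the definition of $b$, we have $\alpha+(\beta-\alpha)/(b+1)<1$. Hence (2) holds for every fixed $\varepsilon$ once $n$ is large. By Theorem B.3, the error is at least
$$2^{-q/\Delta}-\tfrac12-\varepsilon-10\Delta t\eta .$$
Now average over the outer edges. Lemma B.4 gives $\mathbb E\,\eta=O(n^{(\beta-\alpha)Lk-1/8})=o(1)$. Since $\varepsilon$ is arbitrary, the lower bound follows.

*Upper bound.* Let the embedding of $s$ hold the codes of the $u_i(s)$. Let the embedding of $d$ hold the codes of the $v_i(d)$ and the constant $1$, in separate coordinates. The first attention layer attends uniformly, and its value matrix is twice the projection onto the $u$-coordinates. It places the codes of all the $X_i$ at the second position. This uses $\tilde O(n^{3/4})$ shared parameters.

Apply the construction of Theorem 3.3 to the OR of the first $q$ coordinates. Take $g=\Theta(n^\zeta)$, with $\zeta$ slightly larger than $1-\alpha$. Since $b(1-\alpha)<\beta-\alpha<1/8$, we can choose $\zeta$ so that
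$$1+(b-1)\zeta<\beta\qquad\text{and}\qquad b\zeta<1/8.$$
The total count is then below $n^\beta$ for large $n$. The active count is $\tilde O(n^{1-\zeta}+n^{b\zeta}+n^{3/4})$, which is below $n^\alpha$ because $1-\zeta<\alpha$ and $\alpha>7/8$. The expected error is exactly $2^{-q/\Delta}-1/2$.

*The dense model.* Use the same embeddings and attention layer, followed by a single MLP that contains all $\Delta n$ neurons of Appendix B.3. It retrieves every $z_i$, so it answers every question correctly with $\tilde O(n)$ parameters. ∎
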